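# Resampling makes GLS random forests inconsistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** RF-GLS extends random forests to dependent data by using a generalized least squares (GLS) loss and bootstrapping decorrelated contrasts. Its consistency was proved with the bootstrap switched off. We show that this theory cannot be extended to the full algorithm. An out-of-bag observation stays in the loss through small kriging weights, and can receive a leaf whose value is inversely proportional to such a weight. For Matérn-3/2 errors on the integer lattice, with any range, the true covariance and even a constant mean, a forest of $B$ trees has $\mathbb L_2$ risk at least $1.9^n/B$ for large $n$. With $n^2$ trees, its squared error exceeds $n^{1/4}$ with probability at least $0.6$. For uniformly scattered planar sites and an exponential covariance with nugget, every finite forest has infinite risk for large $n$. We also construct Gaussian AR(2) errors, satisfying all conditions of the existing theorem, for which even the infinite forest has unbounded risk. Giving out-of-bag contrasts a fixed positive weight removes the exponential growth.

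Keywords: Spatial statistics, Gaussian processes, random forests, bootstrap, lower bounds.

## 1 Introduction

In the spatial regression model $Y_i=m(X_i)+\epsilon_i$, the errors are correlated and the target is the covariate effect $m$. Saha, Basu and Datta (2023), henceforth SBD, adapted the random forests (RF) of Breiman (2001) to this model in two steps. First, splits and leaf values minimize a GLS loss $\|W(Y-f)\|_2^2$, where $W$ is a triangular factor of a working precision matrix. Second, each tree bootstraps the decorrelated contrasts $WY$ in place of the correlated responses. The resulting method is RF-GLS.

SBD prove $\mathbb L_2$ consistency for additive $m$ when the precision matrix is diagonally dominant and has a regular banded factor, building on Scornet, Biau and Vert (2015). For tractability, their theorem omits the second step. Saha and Datta (2023) extend the theory to binary responses. Young and Bühlmann (2025) obtain rates for weighted forests that subsample whole independent clusters. To our knowledge, no theorem covers the bootstrap of contrasts.

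Known negative results concern other aspects of forests. Tang, Garreau and von Luxburg (2018) and Chetverikov, Shaikh and Wilhelm (2026) show that deep forests can retain a non-vanishing variance. Cattaneo, Klusowski and Tian (2022) show that splits on noise favor the edge of a node, which harms pointwise accuracy. In those forests each leaf value is an average of responses, so it stays within their range. Outside forests, resampled least squares is known to be unstable when the dimension is comparable to the sample size (El Karoui and Purdom, 2018; Wu and Sun, 2023).

In this article we show that the two steps of RF-GLS conflict. Dropping a contrast removes a row of $W$, whereas a leaf corresponds to a sum of columns. An out-of-bag observation can therefore keep a column that is tiny but nonzero. The split criterion ignores the scale of that column, and the leaf value divides by it. The failure occurs with the true covariance and with as few as two leaves.

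### 1.1 Theoretical contributions

(i) ***A lower bound from kriging weights.*** Theorem 3.1 turns small entries of $W$ into lower bounds, in expectation and in probability, for trees of any size. The proof controls the root split and shows that later splits cannot undo its effect.

(ii) ***Divergence for Gaussian processes.*** On the lattice, Matérn errors give exponentially growing risk, and polynomially many trees make the divergence typical (Theorem 3.2). At random planar sites the risk is infinite (Proposition 3.2).

(iii) ***A counterexample under the assumptions of SBD.*** Theorem 3.3 shows that their theorem becomes false when resampling is restored, even for the infinite forest. To exclude cancellation between trees, we find a discontinuity that belongs to exactly one bootstrap sample.

Section 2 describes the algorithm, Section 3 states the results, and Section 4 evaluates the exponents. Section 5 gives the main arguments and Section 6 discusses their scope. The remaining proofs are in the Supplementary Materials.

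### Notations

We write $e_i$ for the coordinate vectors, $\mathbf 1_S$ for the indicator vector of $S$, and $\|\cdot\|_p$ for vector and induced matrix norms. For functions, $\|\cdot\|$ is the norm of $\mathbb L_2([0,1]^D)$ and $\operatorname{osc}(m)=\sup m-\inf m$. The positive constants $c,C$ may change from line to line.

## 2 Method

### 2.1 Review of RF-GLS

The covariates $X_i$ are i.i.d. uniform on $[0,1]^D$ and independent of the errors. The mean $m$ is bounded, and $\mathcal D_n$ denotes the data. The working precision matrix is $Q=W^\top W$, with $W$ lower triangular and of positive diagonal.

Each tree draws bootstrap counts $N\sim\text{Multinomial}(n;1/n,\dots,1/n)$ and uses the loss $\|A(Y-f)\|_2^2$, where

$$A=\operatorname{diag}(N)^{1/2}W .$$

Observation $i$ is *in bag* if $N_i\ge1$.

Given the current nodes $\mathcal C$, let $V$ be the span of the vectors $A\mathbf 1_{\mathcal C}$. A cut with left child $S$ is *admissible* if $A\mathbf 1_S\notin V$. Its *direction* $v$ is the unit vector along the component of $A\mathbf 1_S$ orthogonal to $V$. Its *gain* is $\langle AY,v\rangle^2$, which is $n$ times the split criterion of SBD.

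As in Algorithms 1 and 2 of SBD, the tree grows level by level.

1. Each node containing more than $t_c$ of the $n$ observations draws $M_{try}$ coordinates uniformly. It proposes an admissible cut of largest gain in those coordinates, placed between observed covariate values.
2. The proposals are carried out in turn. Growth stops at $t_n$ leaves, or when there are no proposals.
3. The fitted vector $f$ minimizes the loss among vectors constant on the leaves. This defines the tree estimate $T$.

The formulas of SBD require an invertible Gram matrix. Accordingly, we drop a proposal that earlier proposals have made inadmissible, and we set $T=0$ if $A\mathbf 1=0$. Ties and the order of proposals are settled by any rule that makes no further use of $Y$. Throughout, $D$, $M_{try}$ and $t_c\ge1$ are fixed, and $t_n\ge2$.

The forest $\hat m_B$ averages $B$ conditionally independent trees, and $\hat m_\infty=\mathbb E(T\mid\mathcal D_n)$. Write $R_n(B)=\mathbb E\|\hat m_B-m\|^2$. Conditional independence and Jensen's inequality give

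$$R_n(B)=\tfrac1BR_n(1)+\left(1-\tfrac1B\right)R_n(\infty)\ \ge\ \max\{R_n(1)/B,\ R_n(\infty)\}.\tag{1}$$

### 2.2 Out-of-bag leaves

Up to normalization, $W_{kj}$ is the weight of site $j$ when site $k$ is kriged from its predecessors. Suppose that $N_j=\dots=N_{k-1}=0$. Then $Ae_j$ involves only the entries $W_{ij}$ with $i\ge k$, so a leaf containing only $j$ should have a value of order $1/|W_{kj}|$.

An out-of-bag run of length $L$ has probability $(1-L/n)^n\approx e^{-L}$. The risk should therefore diverge if the squared weights decay faster than $e^{-L}$. Fast decay of distant weights is the screening effect (Stein, 2002), which is usually an advantage. The same division by a weak regressor explains the missing moments of instrumental-variable estimators (Kinal, 1980).

## 3 Inconsistency

### 3.1 Assumptions

Fix a constant $\Lambda>1$.

**Assumption 1 (Gaussian errors).** $\epsilon\sim N(0,\Sigma_0)$, and the eigenvalues of $\Sigma_0$ lie in $[1/\Lambda,\Lambda]$.

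**Assumption 2 (Well-conditioned factor).** $\|W\|_1,\|W\|_\infty,\|W^{-1}\|_2\le\Lambda$, and $|(W\mathbf 1)_i|\ge1/\Lambda$ for $i>\Lambda$.

**Assumption 3 (Irrelevant covariates).** There is a set $J$ of $M_{try}$ coordinates on which $m$ does not depend.

Assumption 3 holds for constant $m$. When $M_{try}=1$, it asks for one irrelevant covariate.

We call a pair $(j,k)$ with $j<k\le n$ a *weak link of size $\delta$* if

$$0<|W_{kj}|\le\delta\qquad\text{and}\qquad\sum_{i\ge k}|W_{ij}|\le\Lambda|W_{kj}| .$$

### 3.2 Main result

**Theorem 3.1.** Suppose Assumptions 1–3 hold. Let $1\le L_n\le(1-1/\Lambda)n$ and $\delta_n\le(\log n)^{-2}$. Let $G_n$ be a set of indices $j$ for which $(j,j+L_n)$ is a weak link of size $\delta_n$.

(a) For every finite $B$,
$$R_n(B)\ \ge\ n^{-2-o(1)}\,\frac{|G_n|\,(1-L_n/n)^n}{B\,\delta_n^2}.$$

(b) If $|G_n|/n\to1$, $L_n=o(\sqrt n)$, and $n^\eta e^{L_n}\le B_n<\infty$ for some $\eta>0$, then
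$$\liminf_{n\to\infty}\ \mathbb P\left(\|\hat m_{B_n}-m\|^2\ge\frac1{16\,n(\log n)^3B_n^2\delta_n^2}\right)\ge1-\frac1e .$$

**Corollary 3.1.** Without Assumption 3, part (a) holds for every bounded $m$ with the extra factor $\exp\{-n\operatorname{osc}(m)^2/\lambda_{\min}(\Sigma_0)\}$.

The next result shows that the zero counts are responsible.

**Proposition 3.1.** Replace each $N_i$ by $1$, or by $\max(N_i,\varepsilon)$ for a fixed $\varepsilon\in(0,1]$. Under Assumptions 1 and 2, for all $B\le\infty$,
$$R_n(B)\le C(\log n)^2\{\operatorname{osc}(m)^2+t_n(\log n)/n\}.$$

For constant $m$, this bound tends to zero under the scaling $t_n(\log n)^9/n\to0$ used by SBD.

### 3.3 Examples

In this section $Q=\Sigma_0^{-1}$ unless stated otherwise.

#### 3.3.1 Spatial Matérn Gaussian processes

Let $\epsilon$ be a centered stationary Gaussian process on $\mathbb Z$ whose spectral density is bounded above and away from zero. Write its standardized innovations as $\sum_{l\ge0}\pi_l\epsilon_{i-l}$, with $\pi_0>0$.

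**Theorem 3.2.** Suppose Assumption 3 holds and $|\pi_l|\asymp e^{-\kappa l}$ as $l\to\infty$, for some $\kappa>0$.

(a) If $\kappa>1/2$, then $R_n(B)\ge n^{-1-o(1)}B^{-1}\{e^{2\kappa-1}/(2\kappa)\}^n$.

(b) If $B=\lceil n^b\rceil$ with $b>0$, then for every $\eta>0$,
$$\liminf_{n\to\infty}\ \mathbb P\left(\|\hat m_B-m\|^2\ge n^{2b(\kappa-1)-1-\eta}\right)\ge1-1/e.$$

(c) The Matérn-3/2 covariance $\sigma^2(1+\phi|h|)e^{-\phi|h|}$ satisfies the hypotheses with $\kappa>\log(2+\sqrt3)$, for every $\phi>0$. The exponential covariance $\sigma^2e^{-\phi|h|}$ with nugget $\tau^2>0$ satisfies them with $\kappa>\phi$. In both cases $\kappa\to\infty$ as $\phi\to\infty$. In the second case, also $\kappa\to\infty$ as $\tau\to0$.

The value $\kappa=\log(2+\sqrt3)$ gives the bounds in the abstract. When $\kappa>1$, the bound in (b) *increases* with the number of trees. By Corollary 3.1, for any bounded $m$ and fixed $B$, the risk grows exponentially once $\phi$ is large enough.

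The simulations of SBD use an exponential covariance with nugget on the unit square. At random sites, no condition on the parameters or on $m$ is needed.

**Proposition 3.2.** Let the sites $s_1,\dots,s_n$ be i.i.d. uniform on $[0,1]^2$ and independent of the covariates. Given the sites, let $\epsilon\sim N(0,\Sigma_0)$ with $\Sigma_0=(\sigma^2e^{-\phi\|s_i-s_j\|_2})+\tau^2I$ and $\sigma,\phi,\tau>0$. For all large $n$, every bounded $m$ and every finite $B$, we have $R_n(B)=\infty$.

#### 3.3.2 Autoregressive time series

The preceding factors are dense. Now let $\epsilon$ be the stationary Gaussian process

$$\epsilon_i=2\rho\cos(\omega)\,\epsilon_{i-1}-\rho^2\epsilon_{i-2}+\eta_i,\qquad\eta_i\overset{\text{i.i.d.}}{\sim}N(0,1).\tag{2}$$

Its factor $W$ is regular and banded. Choose $\rho_0$ so that $\|W-I\|_1$ and $\|W-I\|_\infty$ are at most $1/25$ for all $\rho\le\rho_0$, $\omega$ and $n$. Then $\min_iQ_{ii}>\sqrt2\max_i\sum_{j\ne i}|Q_{ij}|$.

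Hence, for continuous additive $m$ and $t_n(\log n)^9/n\to0$, all conditions of Proposition 3.2 of SBD hold. That proposition asserts consistency of the infinite forest without resampling.

**Theorem 3.3.** Let $0<\rho\le\rho_0$, $t_n\to\infty$ and $t_n=o(n)$. There is a dense $G_\delta$ set of $\omega\in(0,\pi)$ for which, for every bounded $m$,
$$\limsup_{n\to\infty}\ \inf_{1\le B\le\infty}R_n(B)=\infty .$$

## 4 Illustrations

The table evaluates Theorem 3.2 for the Matérn-3/2 covariance, using formula (S3). No simulation is involved.

| $\phi$ | $\kappa$ | Growth factor of the risk bound | Divergence with $n^b$ trees when $b$ exceeds |
|---|---|---|---|
| $\to0$ | 1.32 | 1.95 | 1.58 |
| 1 | 1.43 | 2.25 | 1.16 |
| 3 | 2.26 | 7.5 | 0.40 |
| 5 | 3.61 | 70 | 0.20 |

Weaker dependence gives faster divergence. This is so even though RF-GLS reduces to RF at $W=I$, where there are no weak links.

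## 5 Proof of Inconsistency

### 5.1 A large leaf at the root

Fix $d\in J$ and let $j^*$ minimize $X_{id}$. Let $\xi$ be the average of $T-m$ over the slab $\mathcal S=\{x:x_d\le X_{j^*d}\}$.

**Proposition 5.1.** In the setting of Theorem 3.1, there is $p_n=n^{-o(1)}(1-L_n/n)^n$ such that, uniformly in $j\in G_n$,
$$\mathbb P\left\{\mathbb P\left(|\xi|\ge\frac1{\delta_n\log n}\,\Big|\,\mathcal D_n\right)\ge p_n\ \Big|\ j^*=j\right\}\ge(1-L_n/n)^{2D}-o(1).$$

*Proof of Theorem 3.1.* The index $j^*$ is uniform. The volume of $\mathcal S$ is independent of $j^*$ and exceeds $1/(n\log n)$ with probability tending to one. Since $\|T-m\|^2\ge\operatorname{Vol}(\mathcal S)\xi^2$, part (a) follows from Proposition 5.1 and (1).

In part (b), the event in Proposition 5.1 has probability tending to one, and $B_np_n\to\infty$. Given the data, the slab averages of the $B_n$ trees are i.i.d. By Lemma A.2, their mean is at least $1/(4B_n\delta_n\log n)$ in absolute value with probability at least $1-1/e-o(1)$. The same volume bound completes the proof. ∎

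### 5.2 Nearly singular partitions

Fix $n$ and $1\le L<t_n$ with $n':=n-L-1\ge\max(2,t_c)$. Put
$$\mathcal I=\{n-L,\dots,n-1\},\qquad\psi=W^{-1}e_{n-L}.$$
Fix a factor $W^\circ$ for which $\psi^\circ_n=0$ and $\psi_i^\circ\ne0$ for all $i\in\mathcal I$. Limits $W\to W^\circ$ are always taken through factors with $\psi_n\ne0$.

Let $N^*$ be the count vector with $N^*_1=2$, $N^*_{n-L}=0$ and all other entries $1$. Put $A^\circ=\operatorname{diag}(N^*)^{1/2}W^\circ$.

Let $\mathcal X$ be the event, of positive probability, that all $X_i$ lie in $[1/2,1]^D$ and every coordinate ranks them in the increasing order

$$n-1,\quad\underbrace{1,\ n,\ 2,\ 3,\ \dots,\ n'}_{\text{middle block}},\quad n-2,\ n-3,\ \dots,\ n-L .$$

The last group is empty if $L=1$. On $\mathcal X$, nodes are intervals of this list, and every tree equals $f_{n-1}$ on $[0,1/2]^D$.

An *inner cut* is an initial segment $S$ of the list that divides the middle block. Let $V^\circ$ be the span of $A^\circ\mathbf 1$ and the vectors $A^\circ e_i$, $i\in\mathcal I$. Let $v_0$ and $v_S$ be the unit vectors along the components of $A^\circ e_n$ and $A^\circ\mathbf 1_S$ orthogonal to $V^\circ$.

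**Proposition 5.2.** On $\mathcal X\cap\{N=N^*\}$ the following hold.

(i) The vectors $v_S$ of the inner cuts are linearly independent. With $S_1=\{n-1,1\}$ and $S_2=S_1\cup\{n\}$, we have $v_0=\alpha v_{S_2}-\beta v_{S_1}$, where $\alpha,\beta>0$ and $\alpha+\beta>1$.

(ii) For each bounded $\mathcal U\subset\mathbb R^n$ there is $y^\circ$, supported on $\mathcal I$, with the following property. For $Y\in y^\circ+\mathcal U$ and $W$ near $W^\circ$, the first $L-1$ splits isolate all but one point of $\mathcal I$. The $L$th split either isolates that point or is an inner cut $S$. As $W\to W^\circ$, the respective gains tend uniformly to $\langle A^\circ Y,v_0\rangle^2$ and $\langle A^\circ Y,v_S\rangle^2$.

(iii) For each fixed final partition in which all points of $\mathcal I$ are isolated, $f_{n-1}$ is linear in $Y$, with coefficient $-\psi_{n-1}/\psi_n$ on $Y_n$.

### 5.3 Proof of Theorem 3.3

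Fix a large $n$. Take $L=t_n-1$ and $\omega^\circ=\pi a/t_n$, where $0<a<t_n$ is coprime to $t_n$. Under (2),

$$\psi_{n-L+l}=(W^{-1})_{n,n-l}=\rho^l\,\frac{\sin\{(l+1)\omega\}}{\sin\omega},\qquad0\le l\le L.\tag{3}$$

So the factor at $\omega^\circ$ can serve as $W^\circ$. We show that $R_n(\infty)\to\infty$ as $\omega\to\omega^\circ$.

*A discontinuity of one tree.* Let $S$ be the inner cut consisting of the first $\lfloor n/2\rfloor$ points. By Proposition 5.2(i), there is $y$ such that $A^\circ y$ has inner product $1$ with $v_S$, inner product $1/(\alpha+\beta)$ with $v_{S_2}$ and with $-v_{S_1}$, and inner product $0$ with the other inner directions. Then $\langle A^\circ y,v_0\rangle=1$.

Take a small ball $\mathcal U$ around $y$, and the corresponding $y^\circ$. On $y^\circ+\mathcal U$, the two largest limiting gains are those of $v_0$ and $v_S$. Their order changes across the hyperplane
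$$\mathcal H=\{Y:\langle A^\circ Y,v_S-v_0\rangle=0\},$$
which contains $y^\circ+y$.

*No other tree shares it.* For a count vector $N$, a *decision hyperplane* is a set $\{Y:\langle AY,v\pm v'\rangle=0\}$. Here $v\ne\pm v'$ are the directions of two cuts at a partition with fewer than $t_n$ nodes. On a ball that avoids all these hyperplanes, every comparison of gains has a constant outcome. There the tree, averaged over its remaining randomness, is linear in $Y$.

**Lemma 5.1.** For $n$ large, uniformly in $a$, and any $N\ne N^*$, the hyperplane $\mathcal H$ is not a limit of decision hyperplanes of $N$ as $\omega\to\omega^\circ$.

Take any sequence $\omega\to\omega^\circ$. There are finitely many decision hyperplanes, so along a subsequence each one is either undefined throughout or convergent. By Lemma 5.1, some ball $\mathcal B\subset y^\circ+\mathcal U$ centered on $\mathcal H$ eventually avoids those of all $N\ne N^*$.

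For $Y\in\mathcal B$, the infinite forest on $[0,1/2]^D$ therefore equals
$$\ell(Y)+\mathbb P(N=N^*)\,F(Y),$$
where $\ell$ is linear and $F$ is the mean of $f_{n-1}$ given the data and $N=N^*$.

*Divergence.* Choose closed balls $\mathcal B_-,\mathcal B_+\subset\mathcal B$ strictly on the sides of $\mathcal H$ where $v_S$ and $v_0$ win, respectively. The $L$th split is the last one.

On $\mathcal B_-$, the final Gram matrix is invertible at $W^\circ$, so $F$ stays bounded. On $\mathcal B_+$, Proposition 5.2(iii) gives $\int_{\mathcal B_+}F^2\to\infty$. If the forest stayed bounded in $\mathbb L_2(\mathcal B)$, then $\ell$ would be bounded on $\mathcal B_-$. By linearity it would be bounded on $\mathcal B_+$ as well, which is a contradiction.

This argument is uniform in $\ell$ and on $\mathcal X$. The conditional density of $Y$ on $\mathcal B$ is bounded below, uniformly over $\sup|m|\le k$. Hence $R_n(\infty)\to\infty$ uniformly over such $m$, for each $k$.

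*Conclusion.* Reduced fractions with denominator $t$ become dense in $(0,1)$ as $t\to\infty$. So for each integer $k$ there is a dense open set of $\omega$ on which, for some $n\ge k$, we have $R_n(\infty)>k$ whenever $\sup|m|\le k$. Intersect these sets, and apply Baire's theorem and (1). ∎

## 6 Discussion

The consistency theorem for RF-GLS cannot be extended to its bootstrap. Knowledge of the covariance, diagonal dominance and slow tree growth do not prevent the failure. Proposition 3.1 suggests using strictly positive resampling weights.

The results have the following limits.

- They concern the published algorithm in exact arithmetic. Its pseudocode applies $t_c$ to the parent node. We do not study lower bounds on the size of child nodes.
- The large errors occupy small parts of the covariate space, and for fixed $B$ we prove divergence only in expectation. This is compatible with the good median errors that SBD report with 100 trees.
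- The set in Theorem 3.3 may have Lebesgue measure zero.

We leave open the case of a fixed AR(1) model, the infinite forest under Matérn errors, and the sharpness of the exponents in Theorem 3.2.

## References

- Baxter, G. (1962). An asymptotic result for the finite predictor. *Math. Scand.* 10, 137–144.
- Breiman, L. (2001). Random forests. *Mach. Learn.* 45, 5–32.
- Cattaneo, M. D., Klusowski, J. M. and Tian, P. M. (2022). On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.
- Chetverikov, D., Shaikh, A. and Wilhelm, D. (2026). Inconsistency of deep random forests. arXiv:2612.06569.
- El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.* 19.
- Fox, J., Kwan, M. and Sauermann, L. (2021). Combinatorial anti-concentration inequalities, with applications. *Math. Proc. Cambridge Philos. Soc.* 171.
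- Kinal, T. W. (1980). The existence of moments of k-class estimators. *Econometrica* 48, 241–249.
- Saha, A., Basu, S. and Datta, A. (2023). Random forests for spatially dependent data. *J. Amer. Statist. Assoc.* 118, 665–683. arXiv:2007.15421.
- Saha, A. and Datta, A. (2023). Random forests for binary geospatial data. arXiv:2302.13828.
- Scornet, E., Biau, G. and Vert, J.-P. (2015). Consistency of random forests. *Ann. Statist.* 43, 1716–1741.
- Stein, M. L. (2002). The screening effect in kriging. *Ann. Statist.* 30, 298–323.
- Tang, C., Garreau, D. and von Luxburg, U. (2018). When do random forests fail? *NeurIPS* 31.
- Wu, M. and Sun, Q. (2023). Ensemble linear interpolators: The role of ensembling. arXiv:2309.03354.
- Young, E. H. and Bühlmann, P. (2025). Clustered random forests with correlated data for optimal estimation and inference under potential covariate shift. arXiv:2503.12634.

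# Supplementary Materials

## S1 Proofs of main results

### S1.1 The root split

*Proof of Proposition 5.1.* Fix $j\in G_n$, and put $k=j+L_n$ and $M=\lceil(\log n)^{3/4}\rceil$. Let $\mathcal E$ be the event that $N_j=\dots=N_{k-1}=0$, that $N_k=M$, and that the root draws the coordinates $J$. This event is independent of the data, and

$$\mathbb P(\mathcal E)\ge c\,M^{-M}\left(1-\frac{L_n+1}n\right)^n=n^{-o(1)}(1-L_n/n)^n .$$

We work under $\tilde{\mathbb P}=\mathbb P(\cdot\mid\mathcal E,\,j^*=j)$, and all estimates are uniform in $j$. Under this law, $Y$, $N$ and the rank orders in the coordinates $J$ are independent. The unspecified counts are binomial with bounded mean, so $\max_iN_i=O_p(\log n)$.

*Step 1: Basic estimates.* Let $\Pi$ be the projection orthogonal to $A\mathbf 1$, and let $\hat\beta$ be the fitted constant at the root. Put
$$r=W(Y-\hat\beta\mathbf 1),\qquad u_i=\Pi Ae_i,\qquad g_i=\langle AY,u_i\rangle=(W^\top\operatorname{diag}(N)\,r)_i .$$
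Then $\sum_iu_i=0$. A root cut $S$ has gain $\langle AY,u_S\rangle^2/\|u_S\|_2^2$, where $u_S=\sum_{i\in S}u_i$.

Assumption 2 gives $\|A\|_2^2=O_p(\log n)$ and $\|A\mathbf 1\|_2^2\ge\Lambda^{-2}(n-\Lambda\max_iN_i)$. Hence $|\hat\beta|\le\|AY\|_2/\|A\mathbf 1\|_2=O_p(1)$. Since $\|W^\top\|_4\le\Lambda$,
$$\sum_ig_i^4\le\Lambda^4\sum_iN_i^4r_i^4=O_p(n).$$

Let $\mathcal K$ be the in-bag set. By Cauchy–Schwarz, $|\mathcal K|\ge n^2/\sum_iN_i^2$, so $n/|\mathcal K|=O_p(1)$. Uniformly over $i\in\mathcal K$,
$$\|u_i\|_2^2\ge W_{ii}^2-\frac{(\Lambda^2\max_lN_l)^2}{\|A\mathbf 1\|_2^2}\ge\Lambda^{-2}-o_p(1).$$
So Lemma A.1 applies given $(Y,N)$, with probability arbitrarily close to one for a large enough $C_0$.

*Step 2: The cut $\{j\}$.* Let $z_i=W_{ij}/W_{kj}$ for $i\ge k$, and $z_i=0$ otherwise. Then $z_k=1$, $\|z\|_1\le\Lambda$ and $Ae_j=W_{kj}\operatorname{diag}(N)^{1/2}z$. Consequently

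$$\|Ae_j\|_2^2=W_{kj}^2\{M+O_p(1)\},\qquad g_j=W_{kj}\{Mr_k+O_p(1)\}.\tag{S1}$$

Given $(X,N)$, the variable $r_k$ is Gaussian. The standard deviation of $(W\epsilon)_k$ is at least $\Lambda^{-3/2}$, while that of $\hat\beta$ is at most $\sqrt\Lambda\|A\|_2/\|A\mathbf 1\|_2=o_p(1)$. Hence $1/|r_k|=O_p(1)$.

With probability tending to one, $g_j\neq0$, so the cut $\{j\}$ is admissible. Its gain is at least $g_j^2/\|Ae_j\|_2^2$, which exceeds $(\log n)^{2/3}$ with probability tending to one.

*Step 3: The other cuts.* Call the first and last observations in each coordinate of $J$ *endpoints*, ignoring $j$ in coordinate $d$. Let $\mathcal F$ be the event that all endpoints are in bag.

Generate the order in coordinate $d$ by moving $j$ to the front of a uniform order. On $\mathcal F$, each competing cut has vector $u_S$ or $u_S+u_j$. Here $S$ is an initial segment of a uniform order, and both $S$ and $S^c$ meet $\mathcal K$.

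By (S1) and $\delta_n\le(\log n)^{-2}$, both $\|u_j\|_2$ and $g_j$ are $o_p(1)$. Lemma A.1 therefore bounds all competing gains by $O_p(\sqrt{\log n})$. So on $\mathcal F$, outside an event of probability $o(1)$, the root isolates $j$.

*Step 4: The leaf value.* Let $T^*$ be the tree whose root is forced to isolate $j$ when this is admissible, and which then grows as usual. Put $h=W^{-1}z$, so that $\|h\|_2\le\Lambda^2$ and $Ah=Ae_j/W_{kj}$. Write $\epsilon=\zeta h+\epsilon'$, where $\zeta$ is Gaussian, independent of $\epsilon'$, and of variance $1/(h^\top\Sigma_0^{-1}h)\ge\Lambda^{-5}$.

After the root split, $Ah\in V$. Hence no later gain depends on $\zeta$, and neither does the final partition of $T^*$. The value on the leaf of $j$, which contains $\mathcal S$, is therefore affine in $\zeta$ with slope $1/W_{kj}$. So $T^*$ has $|\xi|<1/(\delta_n\log n)$ with probability at most $C/\log n$.

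*Step 5: Conditioning on the data.* Let $\mathcal G=\{|\xi|\ge1/(\delta_n\log n)\}$. Steps 3 and 4 give $\tilde{\mathbb P}(\mathcal F\setminus\mathcal G)\to0$. By Markov's inequality, $\tilde{\mathbb P}(\mathcal F\setminus\mathcal G\mid\mathcal D_n)=o_p(1)$.

With probability at least $(1-L_n/n)^{2D}-o(1)$, no endpoint lies in $\{j,\dots,k-1\}$. In that case $\tilde{\mathbb P}(\mathcal F\mid\mathcal D_n)\ge c$, because $\mathcal F$ only requires that at most $2D$ given indices occur among $n-M$ uniform draws from fewer than $n$ indices. Then $\mathbb P(\mathcal G\mid\mathcal D_n)\ge\{c-o_p(1)\}\mathbb P(\mathcal E)$, as required. ∎

*Proof of Corollary 3.1.* Apply the preceding proof to the constant mean $m_0=\inf m$. The event $\mathcal G\cap\{\operatorname{Vol}(\mathcal S)\ge1/(n\log n)\}$, defined using $m_0$, then has $\tilde{\mathbb P}$-probability at least $c$.

Put $\mu_i=m(X_i)-m_0$. Given $X$, the likelihood ratio of $m_0$ to $m$ has second moment $\exp(\mu^\top\Sigma_0^{-1}\mu)$ under $m$. By Cauchy–Schwarz, the same event has conditional probability at least $c^2\exp\{-n\operatorname{osc}(m)^2/\lambda_{\min}(\Sigma_0)\}$ under $m$. On it, the slab average of $T-m$ is at least $1/(2\delta_n\log n)$ in absolute value for large $n$. Multiply by $\mathbb P(\mathcal E)/n$ and sum over $j\in G_n$. ∎

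### S1.2 Nearly singular partitions

*Proof of Proposition 5.2.* For $N=N^*$ we have $\ker A=\mathbb R\psi$.

(i) The kernel of $A^\circ$ is supported on $\mathcal I$. The indicators of the inner cuts are independent modulo constants and vectors supported on $\mathcal I$. Hence the $v_S$ are independent. The formula for $v_0$ follows from $e_n=\mathbf 1_{S_2}-\mathbf 1_{S_1}$, and $\alpha+\beta>1$ is the strict triangle inequality.

(ii) Take $y^\circ=\sum_{l=0}^{L-2}K^{L-1-l}e_{n-L+l}$, with $K$ large. At $W^\circ$, a partition has a singular Gram matrix exactly when $\psi^\circ$ is constant on its nodes. For $L\ge2$, this requires cuts at both ends of the middle block.

Suppose the first $l\le L-2$ splits have isolated $n-L,\dots,i-1$, where $i=n-L+l$. Only one node can be split, and $i$ is its last point. Modulo $V$,
$$AY\equiv K^{L-1-l}\{Ae_i+O(1/K)\}.$$
At $W^\circ$, every single cut is admissible. Two cuts have parallel directions only if together they make the Gram matrix singular. So no other cut is parallel to the one isolating $i$, except the cut isolating $n-1$ when $i=n-2$. By continuity, for large $K$ and $W$ near $W^\circ$, the split isolates $i$, or possibly $n-1$ when $i=n-2$.

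After $L-1$ splits, one point $i^*\in\mathcal I$ remains, at an end of the large node. At $W^\circ$, the current generators of $V$ are independent and span $V^\circ$, because $\psi^\circ_{i^*}\neq0$. Thus $V\to V^\circ$. The identity $A\psi=0$ gives
$$\psi_{i^*}Ae_{i^*}\equiv-\psi_nAe_n\pmod V.$$
So the cut isolating $i^*$ is admissible, and its direction tends to $v_0$ up to sign. The remaining cuts are inner cuts, and their directions tend to the $v_S$.

(iii) The vector $e_n-\psi/\psi_n$ is supported on $\mathcal I$, so it is constant on the leaves. It has the same image under $A$ as $e_n$. It is therefore the fit to $e_n$. ∎

*Proof of Lemma 5.1.* We first compute a normal to $\mathcal H$. The vectors $A^\circ e_i$, $i\in\mathcal I$, span a hyperplane within the last $L$ coordinates. Its unit normal $w$ is proportional to $((W^\circ)^{-1}_{ni})_{i>n-L}$. By (3), none of these $L$ entries vanishes, and $\|w\|_1\le C$.

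Write $[\,\cdot\,]$ for restriction to the first $n'$ coordinates. Projecting off that hyperplane, and then off the image of $\mathbf 1$, gives
$$v_0=\{1+o(1)\}w+O(1/n)\,[A^\circ\mathbf 1],\qquad v_S=c_n\{[A^\circ(\mathbf 1_S-\gamma\mathbf 1)]+O(1)\,w\}.$$
Here $c_n\asymp n^{-1/2}$ and $\gamma\to1/2$, since $t_n=o(n)$. Thus $\mathcal H=\{Y:\langle W^\circ Y,\nu\rangle=0\}$, where $\nu_i\ne0$ for $i>n-L$, and
$$\nu_i=N_i^*(W^\circ h)_i\quad\text{for }i\le n',\qquad h=\mathbf 1_S-\{\tfrac12+o(1)\}\mathbf 1 .$$
Since $\|W^\circ-I\|_\infty\le1/25$, every $|(W^\circ h)_i|$ lies in $[0.4,0.6]$. So $\nu_i\ne0$ for all $i\ne n-L$.

A decision hyperplane of $N$ has the form $\{Y:\langle WY,\operatorname{diag}(N)Wh'\rangle=0\}$, where $h'$ has at most $t_n$ jumps along the list. Suppose such hyperplanes converge to $\mathcal H$. After rescaling, $\operatorname{diag}(N)Wh'\to\nu$. This forces $N_i\ge1$ for all $i\ne n-L$. As $N\ne N^*$, either all counts equal $1$, or a single index $i'\ne1$ has count $2$.

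By triangularity, $h'$ converges on $\{1,\dots,n'\}$. On that set, $x=\lim h'-h$ has at most $t_n+1$ jumps and solves
$$W^\circ x=(W^\circ h)_1e_1-\tfrac12(W^\circ h)_{i'}e_{i'} .$$
The last term is present only if $i'$ exists and $i'\le n'$. Since $\|(W^\circ)^{-1}-I\|_\infty\le1/24$, we have $x_1\ne0$, and also $x_{i'}\ne0$ when that term is present.

Hence, on an interval of length at least $n'/2$, the vector $x$ is a nonzero solution of
$$x_i=2\rho\cos(\omega^\circ)x_{i-1}-\rho^2x_{i-2}.$$
Such a solution cannot be constant on three consecutive indices. The constant would have to be $0$, and the recursion would then make $x$ vanish on the whole interval. So $x$ has at least $n'/4-1$ jumps, which contradicts $t_n=o(n)$. ∎

### S1.3 Examples

*Proof of Theorem 3.2.* We use a simple form of the comparison of Baxter (1962). Let $\eta_i$ be the standardized innovation and $\tilde\eta_i=\sum_{l<i}\pi_l\epsilon_{i-l}$. These two variables are within $Ce^{-\kappa i}$ in $\mathbb L_2$.

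Since $\eta_i$ is orthogonal to the past, the component of $\tilde\eta_i$ orthogonal to $\epsilon_1,\dots,\epsilon_{i-1}$ is equally close to $\eta_i$. Normalizing that component gives $(W\epsilon)_i$. So $(W\epsilon)_i$ is within $Ce^{-\kappa i}$ of $\tilde\eta_i$, and the lower bound on the spectral density yields

$$\sum_{l<i}(W_{i,i-l}-\pi_l)^2\le Ce^{-2\kappa i}.\tag{S2}$$

It follows that $|W_{ij}|\le Ce^{-\kappa(i-j)}$ and $(W\mathbf 1)_i\to\sum_l\pi_l$. This limit is nonzero because the spectral density is bounded. Thus Assumptions 1 and 2 hold for large $\Lambda$. By (S2) again, $(j,j+L)$ is a weak link of size $Ce^{-\kappa L}$ whenever $j$ and $L$ exceed a constant.

For (a), apply Theorem 3.1(a) with $L_n=\lfloor\{1-1/(2\kappa)\}n\rfloor$. For (b), apply Theorem 3.1(b) with $L_n=\lfloor(b-\eta')\log n\rfloor$ and small $\eta'>0$.

For (c), put $a=e^{-\phi}$. In the Matérn case, direct substitution shows that $\epsilon_i-2a\epsilon_{i-1}+a^2\epsilon_{i-2}$ has variance $2\sigma^2a^2(\sinh2\phi-2\phi)$. Its lag-one covariance is $2\sigma^2a^2(\phi\cosh\phi-\sinh\phi)$, and all longer lags vanish. It is therefore an MA(1) process whose coefficient $\theta\in(0,1)$ satisfies

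$$\frac\theta{1+\theta^2}=\frac{\phi\cosh\phi-\sinh\phi}{\sinh2\phi-2\phi}=\frac{\sum_{k\ge1}2k\,\phi^{2k+1}/(2k+1)!}{\sum_{k\ge1}2^{2k+1}\phi^{2k+1}/(2k+1)!}<\frac14 .\tag{S3}$$

So $\theta<2-\sqrt3$. Since $\sum_l\pi_lz^l\propto(1-az)^2/(1+\theta z)$, we have $\kappa=-\log\theta$.

In the exponential case, the same computation for $\epsilon_i-a\epsilon_{i-1}$ gives $\sum_l\pi_lz^l\propto(1-az)/(1-\theta z)$, where
$$\frac\theta{1+\theta^2}=\frac{a\tau^2}{\sigma^2(1-a^2)+\tau^2(1+a^2)}<\frac a{1+a^2}.$$
Thus $0<\theta<a$. The stated limits of $\kappa$ follow from these formulas. ∎

*Proof of Proposition 3.2.* Use Section 5.2 with $L=1$. Then $\psi_{n-1}>0$, and $\psi_{n-1}\psi_n$ is the covariance of $\epsilon_{n-1}$ and $\epsilon_n$ given the other errors. We first show that it takes both signs.

Use coordinates centered in the square. Put the last two sites at $(\pm1/4,0)$, and divide the others evenly between $(0,\pm t)$. As $n\to\infty$, the nugget at these two points averages out, and the conditional covariance tends to
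$$\sigma^2\left\{e^{-\phi/2}-\frac{2e^{-2\phi\sqrt{1/16+t^2}}}{1+e^{-2\phi t}}\right\}=-\sigma^2e^{-\phi/2}\phi t+O(t^2).$$
This is negative for small $t>0$. If the last two sites are both at $(1/4,0)$, the limit is a positive kriging variance. By continuity, both signs occur at distinct sites for all large $n$.

The function $\psi_n$ is analytic on the connected open set of configurations of distinct interior sites. Hence its zero set is null, and it takes both signs in some closed ball inside that set. There it is Lipschitz, and it has a zero on each of a positive-measure family of parallel segments. So $\psi_n^{-2}$ is not integrable on the ball. By compactness, it is not integrable on any neighborhood of some zero. Let $W^\circ$ be the factor at that zero.

Choose $y$ with $A^\circ y=v_0$, and a small cube $\mathcal U$ around $y$. Here $y^\circ=0$. By Proposition 5.2, on $\mathcal X\cap\{N=N^*,\,Y\in\mathcal U\}$ and for $W$ near $W^\circ$, the root isolates $n-1$. As a function of $Y_n$, the value $f_{n-1}$ then lies on one of at most $2^n$ lines of slope $-\psi_{n-1}/\psi_n$. Hence $|f_{n-1}|\ge c/|\psi_n|$ on at least half of $\mathcal U$, where $c$ may depend on $n$.

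The density of $Y$ on $\mathcal U$ is bounded below. So, given sites near the zero, the risk of one tree is at least $c\psi_n^{-2}$. Apply (1) conditionally and integrate over the sites. ∎

### S1.4 Positive weights

*Proof of Proposition 3.1.* Trees are equivariant under adding a constant to $Y$, so assume $|m|\le\operatorname{osc}(m)$. Let $\Gamma$ be the supremum, over rectangles, of $n$ times the volume divided by $\max(1,\text{number of observations inside})$.

If $\Gamma>u\ge4$ and $n\ge D$, rounding inward gives a rectangle on the grid of mesh $n^{-2}$ whose expected count is at least $u/2$ and whose count is below half its expectation. Chernoff's bound gives $\mathbb P(\Gamma>u)\le(n^2+1)^{2D}e^{-u/16}$. Hence $\mathbb E\Gamma\le C\log n$.

Every leaf contains an observation, so
$$\|T\|^2\le\Gamma\|f\|_2^2/n\le\Gamma\Lambda^2\|Af\|_2^2/(\varepsilon n).$$
Given $(X,N)$, the vector $Af$ is the projection of $AY$ on one of at most $(Dn^2)^{t_n}$ subspaces, each of dimension at most $t_n$. A union bound for chi-squared variables gives
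$$\mathbb E(\|Af\|_2^2\mid X,N)\le C\max_iN_i\,\{n\operatorname{osc}(m)^2+t_n\log n\}.$$
Finally, $N$ is independent of $X$, $\mathbb E\max_iN_i\le C\log n$, and $R_n(B)\le R_n(1)$. ∎

## A Appendix: Technical Results

The first lemma is a crude GLS counterpart of the iterated-logarithm behavior of noise splits in ordinary trees (see Cattaneo et al., 2022).

**Lemma A.1.** Let $y,u_1,\dots,u_n$ be vectors with $\sum_iu_i=0$. Let $H$ be the Gram matrix of the $u_i$, and $g_i=\langle y,u_i\rangle$. Suppose that $\|H\|_2\le C_0\log n$, that $\sum_ig_i^4\le C_0n$, and that $H_{ii}\ge1/C_0$ on a set $\mathcal K$ with $|\mathcal K|\ge n/C_0$.

In a uniformly random order, let $S$ range over the initial segments such that both $S$ and $S^c$ meet $\mathcal K$. Then, with bounds depending only on $C_0$,
$$\max_S\frac1{\|u_S\|_2}=O_p(1),\qquad\max_S\frac{\langle y,u_S\rangle^2}{\|u_S\|_2^2}=O_p(\sqrt{\log n}).$$

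*Proof.* Order by i.i.d. uniforms $U_i$, and let $S_x=\{i:U_i\le x\}$. Since $u_{S^c}=-u_S$, it suffices to treat $\min_{\mathcal K}U_i\le x\le1/2$. For fixed $a\in(0,1)$, this minimum exceeds $a/n$ with probability at least $1-a$.

Put $b_i(x)=\mathbb I(U_i\le x)-x$, so that $u_{S_x}=\sum_ib_i(x)u_i$. Define
$$Z(x)=\sum_ig_ib_i(x)=\langle y,u_{S_x}\rangle,\qquad\Delta(x)=\sum_{i\ne l}H_{il}b_i(x)b_l(x).$$
The processes $b_i(x)/(1-x)$ are independent martingales. So $Z(x)/(1-x)$ and $\Delta(x)/(1-x)^2$ are martingales. Moreover,
$$\mathbb EZ(x)^4\le C\{nx+(nx)^2\},\qquad\mathbb E\Delta(x)^2\le2nx^2\|H\|_2^2 .$$
Apply Doob's inequality on each of the $O(\log n)$ dyadic intervals covering $[a/n,1/2]$. This gives
$$\sup_x\frac{Z(x)^4}{(nx)^2}=O_p(\log n),\qquad\sup_x\frac{|\Delta(x)|}{nx}=o_p(1).$$

Next, $\|u_{S_x}\|_2^2\ge|\mathcal K\cap S_x|/(4C_0)-|\Delta(x)|$. Write uniform order statistics as ratios of sums of exponentials. The strong law then shows that $nx/|\mathcal K\cap S_x|=O_p(1)$, uniformly over $x\ge\min_{\mathcal K}U_i$. Hence $nx/\|u_{S_x}\|_2^2=O_p(1)$ uniformly on our range, and both claims follow. ∎

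The second lemma uses the conditioning behind the Kolmogorov–Rogozin inequality. The constant $1/e$ is the Poisson-type bound familiar from Fox, Kwan and Sauermann (2021).

**Lemma A.2.** For each $n$, let $\xi_1,\dots,\xi_B$ be i.i.d., where $B$, their law and $R>0$ may depend on $n$. If $B\,\mathbb P(|\xi_1|\ge R)\to\infty$, then
$$\limsup_{n\to\infty}\mathbb P\Big(\Big|\sum_b\xi_b\Big|<R/4\Big)\le1/e.$$

*Proof.* Passing to subsequences and changing signs, assume that $B\,\mathbb P(\xi_1\ge R)\to\infty$ and that $B\,\mathbb P(\xi_1\le R/2)\to\lambda\in[0,\infty]$.

Take a low and a high half-line at distance $R/2$. Condition on the number $B'$ of terms in their union, and on the values of the other terms. For each of the $B'$ slots, draw one low and one high value from the conditional laws. Use the low values in the first $k$ slots, where $k$ is an independent binomial variable. This reproduces the law of the sum.

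Increasing $k$ by one lowers the sum by at least $R/2$. So at most one value of $k$ puts it in $(-R/4,R/4)$.

If $\lambda=\infty$, use $(-\infty,R/2]$ and $[R,\infty)$. The variance of $k$ tends to infinity in probability, so its largest atom tends to zero.

If $\lambda<\infty$, use $(-\infty,0]$ and $(R/2,\infty)$. Then $B'/B\to1$ in probability, and along a subsequence $k$ is asymptotically Poisson. The value $k=0$ gives a sum above $R/2$. Every other Poisson atom is at most $1/e$. ∎
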